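\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On a R\'enyi entropy power inequality for the Cauchy law, and the monotonicity of entropy in the one-dimensional Cauchy and L\'evy limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The isotropic Cauchy law on $\R^n$ is the generalized Gaussian of R\'enyi order $(n-1)/(n+1)$. For independent centered random vectors whose relative entropy of this order with respect to a Cauchy law is finite, we prove a sharp, renormalized entropy power inequality in which Cauchy laws are the only cases of equality. On the line we prove the stronger inequality for sums over overlapping subsets, so that this relative entropy decreases at every step of the Cauchy limit theorem. The same monotonicity holds for the one-sided stable law of index $1/2$, for a weighted relative entropy that is assumed finite. The proofs use last passage times of a Gaussian random walk and a formula of Szeg\H{o} type.
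\end{abstract}

\section{Introduction}

If a random vector $X$ in $\R^n$ has density $f$, its R\'enyi entropy of order $r$ is
\begin{equation}
h_r(X)=\frac1{1-r}\log\int_{\R^n} f^r(x)\,dx ,
\end{equation}
with the Shannon entropy $h$ at $r=1$. The entropy power inequality (EPI) can be read as a comparison with Gaussians. For independent $X_1,\dots,X_k$ and independent isotropic Gaussian vectors $Z_1,\dots,Z_k$,
\begin{equation}\label{eq:comparison}
h(X_i)\ge h(Z_i)\ \text{ for all } i\quad\Longrightarrow\quad h(X_1+\dots+X_k)\ge h(Z_1+\dots+Z_k).
\end{equation}
Artstein, Ball, Barthe and Naor \cite{ABBN} strengthened the EPI and deduced that entropy is monotone in the central limit theorem. Their inequality was extended to general families of subsets in \cite{MB,MG}.

R\'enyi versions of the EPI, with a modified constant or exponent, were found for $r>1$ in \cite{BC,RS,BM,Li}. For $r<1$, Marsiglietti and Melbourne \cite{MM} obtained them for log-concave and for uniform distributions. Li, Marsiglietti and Melbourne \cite{LMM} treated $s$-concave densities, and showed that for $r<1$ no constant serves for all densities and all dimensions. Optimality when the dimension is allowed to vary is studied in \cite{Sharp}. These inequalities come from Young's inequality and a comparison of different orders, and for $r<1$ they do not provide a law that plays the part of the Gaussian in \eqref{eq:comparison}.

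The natural candidates are the generalized Gaussians, whose densities for $r<1$ are proportional to $(a^2+|x|^2)^{-1/(1-r)}$. Wang and Madiman \cite{WM} conjectured the analog of \eqref{eq:comparison} for $r>n/(n+2)$, the range in which these laws have finite R\'enyi entropy. The conjecture fails in general \cite{JLPP}. One obstacle is that a sum of independent generalized Gaussians usually leaves the family. Johnson and Vignat \cite{JV} got around this by changing both the addition and the functional.

There is one order, just below the conjectured range, at which the obstacle visibly disappears. From now on we fix
\begin{equation}
r=\frac{n-1}{n+1}\in[0,1),\qquad m=\frac1{1-r}=\frac{n+1}2 .
\end{equation}
The generalized Gaussians of this order are the Cauchy densities
\begin{equation}
C_a(x)=c_n\,a\,w_a(x)^{-m},\qquad w_a(x)=a^2+|x|^2,\qquad c_n=\Gamma(m)\pi^{-m},\quad a>0,
\end{equation}
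and $C_a*C_b=C_{a+b}$. Since $\int C_a^r=\infty$, entropy has to be measured relative to $C_a$. Put $\ell(u)=(u^r-1)/r$, read as $\log u$ when $r=0$, and $\Phi(u)=u-1-\ell(u)\ge0$. We define
\begin{equation}\label{eq:Delta}
\Delta_a(X)=\int_{\R^n}\Phi\Big(\frac f{C_a}\Big)\,w_a\,C_a\,dx .
\end{equation}
Up to normalization, this is the usual relative entropy of order $r$ from the theory of fast diffusion (see \cite{BBDGV}). For $n=1$ it is a multiple of the Itakura--Saito divergence,
\begin{equation}
\Delta_a(X)=\frac a\pi\int_\R\Big(\frac f{C_a}-1-\log\frac f{C_a}\Big)dx .
\end{equation}
It scales like an entropy power: $\Delta_{\lambda a}(\lambda X)=\lambda^2\Delta_a(X)$.

Let $\mathcal C_a$ be the class of $X$ with $\Delta_a(X)<\infty$ that are centered, in the sense that $\int x\,(f-C_a)\,dx=0$. This integral converges absolutely by Lemma \ref{lem:pinsker}. For example, $\mathcal C_a$ contains every positive, continuous, even density with $f/C_a=1+O(|x|^{-\gamma})$ at infinity for some $\gamma>1/2$. Our first theorem needs no convexity or symmetry assumption.

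\begin{theorem}\label{thm:main}
Let $n\ge1$ and $k\ge2$. Let $X_i\in\mathcal C_{a_i}$, $1\le i\le k$, be independent, and put $a=a_1+\dots+a_k$. Then $X_1+\dots+X_k\in\mathcal C_a$ and
\begin{equation}\label{eq:main}
\Delta_a(X_1+\dots+X_k)\le\sum_{i=1}^k\Delta_{a_i}(X_i).
\end{equation}
Equality holds if and only if each $X_i$ has density $C_{a_i}$.
\end{theorem}

Under a stronger tail condition, \eqref{eq:main} becomes a superadditivity statement for the renormalized R\'enyi functional
\begin{equation}
\mathcal E_a(X)=\frac{(c_na)^{1-r}}{r}\int_{\R^n}\big(f^r-C_a^r\big)\,dx\quad(n\ge2),\qquad
\mathcal E_a(X)=\frac a\pi\int_\R\log\frac f{C_a}\,dx\quad(n=1).
\end{equation}

\begin{theorem}\label{thm:epi}
Let $X_1,\dots,X_k$, $k\ge2$, be independent, with densities satisfying $\int|x|^2|f_i-C_{a_i}|<\infty$ and $\int x(f_i-C_{a_i})=0$. If $n=1$, assume also that $\mathcal E_{a_i}(X_i)>-\infty$. Then, with $a=a_1+\dots+a_k$,
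\begin{equation}
\mathcal E_a(X_1+\dots+X_k)\ge\sum_{i=1}^k\mathcal E_{a_i}(X_i),
\end{equation}
with equality if and only if $f_i=C_{a_i}$ for every $i$.
\end{theorem}

In particular, for such densities and $n\ge2$,
\begin{equation}
\int\big(f_i^r-C_{a_i}^r\big)\ge0\ \text{ for all } i\quad\Longrightarrow\quad\int\big((f_1*\dots*f_k)^r-(C_{a_1}*\dots*C_{a_k})^r\big)\ge0 .
\end{equation}
This is the comparison proposed by Wang and Madiman, in renormalized form, for ordinary independent sums.

If the $X_i\in\mathcal C_a$ are i.i.d.\ and $\bar X_k=(X_1+\dots+X_k)/k$, Theorem \ref{thm:main} gives an entropic limit theorem with no dimensional constant,
\begin{equation}\label{eq:rate}
\Delta_a(\bar X_k)\le\frac1k\,\Delta_a(X_1).
\end{equation}
This leads to a second question, that of an entropy which is monotone in a non-Gaussian stable limit theorem. An information-theoretic treatment of stable limits was sought by Johnson \cite{J04,J13}. Convergence in the usual relative entropy $D$ was established in \cite{BCG}, but $D$ is not monotone, as we check in Proposition \ref{prop:sharp}. The closest results we know are those of Toscani \cite{T1,T2}, who obtained monotonicity and rates from a nonlocal, fractional Fisher information, for symmetric stable laws of index in $(1,2)$.

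On the line, $\Delta_a$ satisfies the full analog of the inequalities of \cite{ABBN,MB,MG}. A \emph{fractional partition} of $[k]=\{1,\dots,k\}$ is a family of weights $\beta_s\ge0$, indexed by the nonempty $s\subset[k]$, with $\sum_{s\ni i}\beta_s=1$ for each $i$. We write $X_s=\sum_{i\in s}X_i$ and $a_s=\sum_{i\in s}a_i$.

\begin{theorem}\label{thm:mono}
Let $n=1$, and let $X_i\in\mathcal C_{a_i}$ be independent. For every fractional partition $\beta$,
\begin{equation}\label{eq:mono}
\Delta_{a_{[k]}}(X_{[k]})\le\sum_s\beta_s\,\Delta_{a_s}(X_s).
\end{equation}
In particular, for i.i.d.\ $X_i\in\mathcal C_a$ the sequence $k\,\Delta_a(\bar X_k)$ is non-increasing.
\end{theorem}

Theorem \ref{thm:main} rests on a parallel result for the L\'evy law, the one-sided stable law of index $1/2$, with density $L_a(t)=a(2\pi)^{-1/2}t^{-3/2}e^{-a^2/2t}$ on $(0,\infty)$. For a positive random variable $T$ with density $p$, let
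\begin{equation}
K_a(T)=\int_0^\infty t\,\eta\Big(\frac p{L_a}\Big)L_a\,dt,\qquad\eta(u)=u\log u-u+1\ge0 .
\end{equation}

\begin{theorem}\label{thm:levy}
Let $T_1,\dots,T_k$ be independent positive random variables with $K_{a_i}(T_i)<\infty$. For every fractional partition $\beta$,
\begin{equation}\label{eq:levy}
K_{a_{[k]}}(T_{[k]})\le\sum_s\beta_s\,K_{a_s}(T_s).
\end{equation}
In particular, for i.i.d.\ $T_i$ with $K_a(T_1)<\infty$ the sequence $k\,K_a\big((T_1+\dots+T_k)/k^2\big)$ is non-increasing.
\end{theorem}

Thus the Cauchy and L\'evy laws on the line share with the Gaussian an entropy that is monotone along the limit theorem. We show in Section \ref{sec:lower} that the factor $1/k$ in \eqref{eq:rate}, and in its L\'evy counterpart, is optimal for each $k$.

\section{Preliminaries}

We denote by $\varphi_t$ the centered Gaussian density with covariance $tI$, and we use the Fourier transform $\hat g(\xi)=\int e^{i\langle\xi,x\rangle}g(x)\,dx$. We need the Shannon EPI in its linear form.

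\begin{theorem}[see \cite{DCT,CS}]\label{thm:shannon}
Let $Y_1,\dots,Y_k$, $k\ge2$, be independent random vectors with finite entropies and second moments, and let $\lambda_i>0$ sum to $1$. Then $h(\sum\sqrt{\lambda_i}\,Y_i)\ge\sum\lambda_ih(Y_i)$. Equality implies that every $Y_i$ is Gaussian.
\end{theorem}

If $D(Y\|\varphi_t)<\infty$, then $Y$ has finite entropy and second moment, and
\begin{equation}\label{eq:gauss}
t\,D(Y\|\varphi_t)=\tfrac12\E|Y|^2-t\,h(Y/\sqrt t)+\tfrac{nt}2\log2\pi\ \ge\ \tfrac12|\E Y|^2 .
\end{equation}
So for independent $Y_i$ with $D(Y_i\|\varphi_{t_i})<\infty$ and $t=\sum t_i$, Theorem \ref{thm:shannon} with $\lambda_i=t_i/t$ gives
\begin{equation}\label{eq:condEPI}
t\,D\Big(\sum_iY_i\,\Big\|\,\varphi_t\Big)\le\sum_it_i\,D(Y_i\|\varphi_{t_i})+\sum_{i<j}\langle\E Y_i,\E Y_j\rangle ,
\end{equation}
with equality only for Gaussian $Y_i$.

We use two consequences of Pr\'ekopa's theorem \cite{Pre} on marginals of log-concave functions. The distribution function $v\mapsto\PP(G_1\le v_1,\dots,G_d\le v_d)$ of a Gaussian vector is log-concave, and a log-concave density on the line has a non-decreasing hazard rate.

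The next lemma is well known. Inequalities of this kind underlie \cite{ABBN,MB}, and we use it in the spirit of Courtade's proof \cite{Cou} of the Gaussian monotonicity theorem.

\begin{lemma}[see \cite{ES,DKS,MB}]\label{lem:var}
Let $F$ be a square integrable complex function of independent random variables $Y_1,\dots,Y_k$. For every fractional partition $\beta$,
\begin{equation}
\sum_s\beta_s\Var\big(\E[F\mid Y_i,\ i\in s]\big)\le\Var F .
\end{equation}
\end{lemma}

\begin{proof}
Let $F=\sum_{A\subset[k]}F_A$ be Hoeffding's orthogonal decomposition. The variance indexed by $s$ equals $\sum_{\emptyset\ne A\subset s}\E|F_A|^2$, and $\sum_{s\supset A}\beta_s\le1$ for nonempty $A$.
\end{proof}

The following inequality of Pinsker type turns \eqref{eq:rate} into a rate $O(k^{-1/2})$ in weighted total variation.

\begin{lemma}\label{lem:pinsker}
If $X$ has density $f$, then
\begin{equation}
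\int_{\R^n}\sqrt{w_a}\,|f-C_a|\,dx\le\frac{m\Delta_a(X)}a+2\sqrt{m\Delta_a(X)} .
\end{equation}
\end{lemma}

\begin{proof}
The inequality $u^r\le(r\sqrt u+1-r)^2$ rearranges to $(\sqrt u-1)^2\le m\Phi(u)$, and the case $r=0$ follows by a limit. So $d=|\sqrt f-\sqrt{C_a}|$ satisfies $\int w_ad^2\le m\Delta_a(X)$. Now use $|f-C_a|\le d^2+2d\sqrt{C_a}$, the bound $\sqrt{w_a}\le w_a/a$, and the Cauchy--Schwarz inequality.
\end{proof}

Finally, the excess of the second moment over that of the Cauchy law is additive. The proof is in the appendix.

\begin{lemma}\label{lem:moment}
Let $f_i$ be densities with $\int|x|^2|f_i-C_{a_i}|<\infty$ and $\int x(f_i-C_{a_i})=0$. Let $f=f_1*\dots*f_k$ and $a=\sum a_i$. Then $\int|x|^2|f-C_a|<\infty$ and
\begin{equation}
\int|x|^2(f-C_a)\,dx=\sum_{i=1}^k\int|x|^2(f_i-C_{a_i})\,dx .
\end{equation}
\end{lemma}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:epi}}

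In this section we use Theorem \ref{thm:levy}. Its proof, in Section \ref{sec:levy}, relies only on the preliminaries.

A Cauchy vector is a Gaussian vector whose variance has the L\'evy law. In other words, $C_a$ is the first marginal of the density
\begin{equation}
R(x,t)=L_a(t)\varphi_t(x)=a(2\pi)^{-m}\,t^{-m-1}e^{-w_a(x)/2t}
\end{equation}
on $\R^n\times(0,\infty)$. Every density $f$ has a representation of the same shape. Define $W$ by $f=c_naW^{-m}$, with $W=\infty$ where $f=0$, and set
\begin{equation}\label{eq:lift}
Q^*(x,t)=a(2\pi)^{-m}\,t^{-m-1}e^{-W(x)/2t}.
\end{equation}
Then $\int Q^*(x,t)\,dt=f(x)$. The next lemma takes the place of the comparison of orders used in \cite{MM}. It passes from order $r$ to order $1$ with no loss.

\begin{lemma}\label{lem:lift}
Let $(X,T)$ have a density $Q$ on $\R^n\times(0,\infty)$ with first marginal $f$, and let $Q_t$ be the conditional density of $X$ given $T=t$. Then
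\begin{equation}\label{eq:variational}
\tfrac12\Delta_a(X)\le K_a(T)+\E\big[T\,D(Q_T\|\varphi_T)\big],
\end{equation}
with equality when $Q=Q^*$.
\end{lemma}

\begin{proof}
Integrating first in $x$, we see that the right side equals $\iint t\,\eta(Q/R)R\,dx\,dt$. We now integrate first in $t$. Fix $x$ with $f(x)>0$, and write $w=w_a(x)$, $C=C_a(x)$ and $u=f(x)/C=(w/W)^m$. We have $\eta(v)\ge\lambda v-e^\lambda+1$, with equality at $v=e^\lambda$. The choice $\lambda=(w-W)/2t=\log(Q^*/R)$ gives
\begin{equation}\label{eq:young}
t\,\eta(Q/R)R\ge\frac{w-W}2\,Q-t\,(Q^*-R),
\end{equation}
with equality when $Q=Q^*$. The first term on the right integrates to $\frac12wC(u-u^r)$. For the second, write $t(e^{-W/2t}-e^{-w/2t})=\frac12\int_W^we^{-v/2t}dv$, so that
\begin{equation}
\int_0^\infty t\,(Q^*-R)\,dt=\frac{c_na}2\int_W^wv^{-m}\,dv=\frac{wC}2\,(1-r)\,\ell(u).
\end{equation}
Since $u^r=1+r\ell(u)$, the right side of \eqref{eq:young} integrates to $\frac12wC\Phi(u)$. If $f(x)=0$, then $Q(x,\cdot)=0$, and the left side integrates to $\int tR\,dt=\frac12wC\Phi(0)$, which is infinite when $n=1$. It remains to integrate in $x$.
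\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(X_i,T_i)$ be independent pairs, with the densities $Q_i^*$ that \eqref{eq:lift} associates with $f_i$ and $a_i$. Let $R_i$ be the corresponding reference densities. Write $D_i(t)$ for the relative entropy with respect to $\varphi_t$, and $\mu_i(t)$ for the mean, of $X_i$ given $T_i=t$. By Lemma \ref{lem:lift},
\begin{equation}\label{eq:each}
K_{a_i}(T_i)+\E[T_iD_i(T_i)]=\tfrac12\Delta_{a_i}(X_i)<\infty .
\end{equation}
By \eqref{eq:gauss}, $\mu_i(T_i)$ is square integrable. For fixed $x$, the sign of $Q_i^*-R_i$ does not depend on $t$. Hence $\iint|x|\,|Q_i^*-R_i|=\int|x|\,|f_i-C_{a_i}|<\infty$, and Fubini's theorem gives
\begin{equation}\label{eq:meanzero}
\E\mu_i(T_i)=\iint x\,(Q_i^*-R_i)\,dx\,dt=\int x\,(f_i-C_{a_i})\,dx=0 .
\end{equation}

Put $X=\sum X_i$ and $T=\sum T_i$, and let $Q$ be the density of $(X,T)$. Given $T_1,\dots,T_k$, the $X_i$ are independent, so \eqref{eq:condEPI} applies to their conditional laws. The cross terms $\langle\mu_i(T_i),\mu_j(T_j)\rangle$ have mean zero, by independence and \eqref{eq:meanzero}. By convexity of relative entropy, conditioning on $T$ alone can only lower the expectation of the left side. Thus
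\begin{equation}\label{eq:horizontal}
\E\big[T\,D(Q_T\|\varphi_T)\big]\le\sum_i\E[T_iD_i(T_i)] .
\end{equation}
Theorem \ref{thm:levy}, for the partition into singletons, gives $K_a(T)\le\sum K_{a_i}(T_i)$. Adding this to \eqref{eq:horizontal} and using \eqref{eq:variational} and \eqref{eq:each}, we obtain \eqref{eq:main}.

Let $f$ be the density of $X$. By Lemma \ref{lem:pinsker}, $\int|x|\,|f-C_a|<\infty$. The centering of $X_i$ means that $\hat f_i(\xi)=e^{-a_i|\xi|}+o(|\xi|)$ at the origin. Multiplying these relations shows that $X$ is centered.

Suppose that equality holds in \eqref{eq:main}. Then \eqref{eq:condEPI} is an equality for almost every value of $(T_1,\dots,T_k)$. So $e^{-W_i/2t}$ is a multiple of a Gaussian density for some $t$, and $W_i$ agrees almost everywhere with a quadratic polynomial. The measure $w_{a_i}C_{a_i}dx$ gives infinite mass to every open cone. Since $\Delta_{a_i}(X_i)<\infty$, the leading part of $W_i$ must therefore be $|x|^2$. The condition $\int f_i=1$ then makes $f_i$ a translate of $C_{a_i}$, and centering gives $f_i=C_{a_i}$. Conversely, both sides of \eqref{eq:main} vanish for Cauchy vectors.
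\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:epi}]
Since $w_aC_a=(c_na)^{1-r}C_a^r$, we have $\mathcal E_a(X)=\int\ell(f/C_a)\,w_aC_a$. Therefore
\begin{equation}
\Delta_a(X)=\int|x|^2(f-C_a)\,dx-\mathcal E_a(X)
\end{equation}
whenever the integral converges absolutely. For $n\ge2$ the last term is then finite, because $|u^r-1|\le|u-1|$. So the hypotheses give $X_i\in\mathcal C_{a_i}$, and the result follows from Theorem \ref{thm:main} and Lemma \ref{lem:moment}.
\end{proof}

\section{Proof of Theorem \ref{thm:mono}}

On the line, $\Delta_a$ is the value of a quadratic variational problem. Let $\mathcal A$ be the space of bounded continuous functions on the closed upper half-plane that are holomorphic in its interior. The following lemma is a variant of the formula of Szeg\H{o}, Kolmogorov and Krein from prediction theory (see \cite{DM}). The facts about Hardy spaces used in this section are in \cite[Chapter II]{Gar}.

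\begin{lemma}\label{lem:szego}
Let $X\in\mathcal C_a$ be real, with density $f$, and let $\kappa(x)=(x-ia)(f(x)-C_a(x))$. Then
\begin{equation}\label{eq:szego}
\Delta_a(X)=\sup_{\psi\in\mathcal A}\Big\{2\re\int_\R\psi\,\kappa\,dx-\Var\psi(X)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\kappa$ is integrable and $\int\kappa=0$. As $\mathcal A$ contains the constants, the supremum is unchanged if $\Var\psi(X)$ is replaced by $\E|\psi(X)|^2$. For $\psi\in\mathcal A$ set
\[
g(z)=\frac{\psi(z)}{z+ia},\qquad F=(1-g)e^g,\qquad v=|1-g|^2,\qquad u=\frac f{C_a}.
\]
Then $F\in\mathcal A$ and $F(z)=1+O(|z|^{-2})$, so $\log|F|$ is integrable on $\R$. Multiply Jensen's inequality
\[
\log|F(iy)|\le\frac1\pi\int_\R\frac y{x^2+y^2}\log|F(x)|\,dx
\]
by $y$ and let $y\to\infty$. This gives $\int\log|F|\ge0$. If $1/F$ also belongs to $\mathcal A$, the same argument for $1/F$ shows that the integral vanishes. Since $w_aC_a=a/\pi$,
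\begin{align}
2\re\int\psi\kappa-\E|\psi(X)|^2&=\frac a\pi\int\big(2(u-1)\re g-u|g|^2\big)\,dx\notag\\
&=\frac a\pi\int\big(u(1-v)+\log v\big)\,dx-\frac{2a}\pi\int\log|F|\,dx .\label{eq:identity}
\end{align}
We have $u(1-v)+\log v\le u-1-\log u$, so the supremum is at most $\Delta_a(X)$.

For the converse, let $\chi$ be real, smooth and compactly supported, and put $H(z)=\frac1{2\pi i}\int\frac{\chi(t)}{t-z}\,dt$. Then $H\in\mathcal A$, $H(z)=O(1/|z|)$, and $\re H=\chi/2$ on $\R$. The function $\psi=(z+ia)(1-e^{-H})$ lies in $\mathcal A$. For this choice $v=e^{-\chi}$ and $1/F\in\mathcal A$, so \eqref{eq:identity} equals
\[
\frac a\pi\int\big(u(1-e^{-\chi})-\chi\big)\,dx .
\]
By dominated convergence, the supremum is at least this quantity for every bounded measurable $\chi$ of compact support. Let $\chi$ be $\log u$ truncated at the levels $\pm M$ and restricted to $[-M,M]$. The integrand is then non-negative and increases to $\Phi(u)$ as $M\to\infty$.
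\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
By Theorem \ref{thm:main}, $X_s\in\mathcal C_{a_s}$ for every nonempty $s$. Let $f_s$ be its density and $\kappa_s$ the function of Lemma \ref{lem:szego}, and let $f_\emptyset$ be the unit mass at $0$. For $\xi>0$ we have $\hat C_{a_s}(\xi)=e^{-a_s\xi}$. Hence $\hat f_s$ is differentiable there, and
\begin{equation}
\hat\kappa_s=-i\big(\hat f_s'+a_s\hat f_s\big)=\sum_{j\in s}\hat\kappa_{\{j\}}\,\hat f_{s\setminus\{j\}}\qquad\text{on }(0,\infty).
\end{equation}
Since $\beta$ is a fractional partition, the Fourier transform of the integrable function $\kappa_{[k]}-\sum_s\beta_s\,\kappa_s*f_{s^c}$ vanishes on $[0,\infty)$. Such a function belongs to the Hardy space $H^1$ of the upper half-plane, so its integral against any $\psi\in\mathcal A$ is zero. That is,
\begin{equation}
\int\psi\,\kappa_{[k]}=\sum_s\beta_s\int\psi_s\,\kappa_s,\qquad\text{where }\ \psi_s(z)=\E\,\psi(z+X_{s^c}).
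\end{equation}
Each $\psi_s$ lies in $\mathcal A$, and $\psi_s(X_s)=\E[\psi(X_{[k]})\mid X_j,\ j\in s]$. By Lemmas \ref{lem:var} and \ref{lem:szego},
\[
2\re\int\psi\,\kappa_{[k]}-\Var\psi(X_{[k]})\le\sum_s\beta_s\Big(2\re\int\psi_s\kappa_s-\Var\psi_s(X_s)\Big)\le\sum_s\beta_s\Delta_{a_s}(X_s).
\]
The supremum over $\psi$ gives \eqref{eq:mono}. In the i.i.d.\ case, give the weight $1/(k-1)$ to each set of size $k-1$. This shows that $\Delta_{ka}(X_{[k]})/k=k\Delta_a(\bar X_k)$ is non-increasing.
\end{proof}

\section{Proof of Theorem \ref{thm:levy}}\label{sec:levy}

We first treat integer-valued variables, then densities with finite variance, and finally remove the moment assumption by exponential tilting. The fractional partition $\beta$ is fixed throughout. Note that $\sum_s\beta_s\le k$.

The idea is to realize the size-biased law of the sum as the last time at which a Gaussian random walk is above a barrier. Averaging shifted copies of the barrier then produces a competitor for each partial sum. The construction of the barrier is a time-reversed, discrete form of the inverse first passage problem \cite{Anu}.

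For a random variable $J$ with finitely many values in $\{1,2,\dots\}$, put
\begin{equation}
q_j=\frac{j\,\PP(J=j)}{\E J},\qquad\mathcal H^\circ(J)=\E\Big[J\log\big(\sqrt{2\pi J}\;q_J\big)\Big].
\end{equation}

\begin{lemma}\label{lem:discrete}
Let $J_1,\dots,J_k$ be independent variables of this kind, and let $J=J_{[k]}$. Let $j^*$ be the largest value of $J$ and $q^*=\max_jq_j$. For $\delta\in(0,1)$, define $\gamma>0$ by $\sqrt{2\pi}\,\gamma e^{\gamma^2/2}=\delta/q^*$. Then
\begin{equation}\label{eq:discrete}
\mathcal H^\circ(J)\le\sum_s\beta_s\mathcal H^\circ(J_s)+j^*\Big(\log\frac1{1-\delta}+\frac k{\gamma^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the barrier.} Let $(B_j)$ be a random walk with standard Gaussian steps, and let $S$ be the support of $J$. Given real numbers $(b_j)_{j\in S}$, define for $j\in S$
\[
\pi_j(x)=\PP\big(x+B_{l-j}\le b_l\ \text{ for all } l\in S,\ l>j\big).
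\]
These functions are positive, smooth and log-concave. The events
\[
A_j=\{B_j>b_j,\ \text{ and }B_l\le b_l\text{ for all } l\in S,\ l>j\}
\]
are disjoint, and $\PP(A_j)=\int_{b_j}^\infty\varphi_j\pi_j$. We choose the $b_j$ in decreasing order of $j$ so that $\PP(A_j)=(1-\delta)q_j$. This is possible because, once the later levels have been chosen,
\begin{equation}\label{eq:mass}
\int_\R\varphi_j\pi_j=1-(1-\delta)\sum_{l>j}q_l\ge\delta+(1-\delta)q_j .
\end{equation}
Let $\Psi_j\colon(0,1)\to(b_j,\infty)$ be the quantile function of $B_j$ conditioned on $A_j$. It is a smooth, square integrable, increasing bijection, and $\varphi_j(\Psi_j)\pi_j(\Psi_j)\Psi_j'=(1-\delta)q_j$. So, as functions of $\omega\in(0,1)$,
\begin{equation}\label{eq:Lambda}
\Lambda_j:=\log\pi_j(\Psi_j)+\log\Psi_j'=\log\big(\sqrt{2\pi j}\,(1-\delta)q_j\big)+\frac{\Psi_j^2}{2j}.
\end{equation}

\emph{Step 2: averaging.} Fix $s$, let $S_s$ be the support of $J_s$, and put $c=\E b_J$. If $l\in S_s$, then $l+J_{s^c}\in S$ almost surely, so we may define
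\[
b^s_l=\E\,b_{l+J_{s^c}}-c,\qquad\Psi^s_l(\omega)=\E\,\Psi_{l+J_{s^c}}(\omega)-c .
\]
Then $\Psi^s_l$ is an increasing bijection from $(0,1)$ onto $(b^s_l,\infty)$. Let $\pi^s_l$ and $A^s_l$ be defined as above from the barrier $(b^s_l)_{l\in S_s}$. We claim that
\begin{equation}\label{eq:concave}
\log\pi^s_l(\Psi^s_l)+\log(\Psi^s_l)'\ge\E\,\Lambda_{l+J_{s^c}} .
\end{equation}
To see this, let $G$ be the distribution function of the Gaussian vector $(B_{l'-l})$, indexed by the $l'\in S_s$ with $l'>l$. We take $G=1$ if there are no such indices. For $d$ in the support of $J_{s^c}$, let $v(d)$ be the vector with coordinates $b_{l'+d}-\Psi_{l+d}(\omega)$. Then $\pi^s_l(\Psi^s_l)=G(\E\,v(J_{s^c}))$. Also $G(v(d))\ge\pi_{l+d}(\Psi_{l+d})$, because the left side imposes only some of the constraints on the right. The concavity of $\log G$ and of the logarithm now gives \eqref{eq:concave}.

Substitute $x=\Psi^s_l(\omega)$ in the integral for $\PP(A^s_l)$, and apply \eqref{eq:concave} and Jensen's inequality:
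\[
\log\big(\sqrt{2\pi l}\;\PP(A^s_l)\big)\ge\int_0^1\Big(\E\,\Lambda_{l+J_{s^c}}-\frac{(\Psi^s_l)^2}{2l}\Big)d\omega .
\]
Let $q^s$ be the size-biased law of $J_s$. Since $\sum_l\PP(A^s_l)\le1$, Gibbs' inequality gives $\sum_lq^s_l\log q^s_l\ge\sum_lq^s_l\log\PP(A^s_l)$. Therefore
\begin{equation}\label{eq:Hs}
\mathcal H^\circ(J_s)\ge\int_0^1\Big(\E[J_s\Lambda_J]-\tfrac12\E(\Psi^s_{J_s})^2\Big)d\omega .
\end{equation}
We sum these inequalities with the weights $\beta_s$. As $\sum\beta_sJ_s=J$, identity \eqref{eq:Lambda} gives
\[
\sum_s\beta_s\E[J_s\Lambda_J]=\mathcal H^\circ(J)+\E J\,\log(1-\delta)+\tfrac12\E\Psi_J^2 .
\]
For fixed $\omega$ we have $\Psi^s_{J_s}=\E[\Psi_J\mid J_i,\ i\in s]-c$, whose mean is $\E[\Psi_J-b_J]$. By Lemma \ref{lem:var},
\[
\sum_s\beta_s\E(\Psi^s_{J_s})^2\le\E\Psi_J^2+k\,\E(\Psi_J-b_J)^2 .
\]
The terms $\E\Psi_J^2$ cancel, and we are left with
\begin{equation}\label{eq:almost}
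\sum_s\beta_s\mathcal H^\circ(J_s)\ge\mathcal H^\circ(J)+\E J\,\log(1-\delta)-\frac k2\max_{j\in S}\int_0^1(\Psi_j-b_j)^2d\omega .
\end{equation}

\emph{Step 3: the overshoot.} Fix $j\in S$ and put $g=\varphi_j\pi_j$, $\mu=g(b_j)/\PP(A_j)$ and $\lambda=-(\log g)'(b_j)$. Since $\pi_j$ is log-concave,
\[
g(b_j+y)\le g(b_j)\,e^{-\lambda y-y^2/2j},\qquad y\in\R .
\]
Integration over $y>0$ shows that $\lambda\le\mu$. Integration over $y<0$, together with \eqref{eq:mass}, then gives
\[
\delta\le\int_{-\infty}^{b_j}g\le g(b_j)\sqrt{2\pi j}\;e^{j\mu^2/2}\le q^*\mu\sqrt{2\pi j}\;e^{j\mu^2/2}.
\]
Hence $\mu\sqrt j\ge\gamma$. Conditionally on $A_j$, the overshoot $B_j-b_j$ has a log-concave density, with hazard rate $\mu$ at the origin. Its tail is therefore at most $e^{-\mu y}$, and $\int_0^1(\Psi_j-b_j)^2d\omega\le2/\mu^2\le2j^*/\gamma^2$. Inserting this in \eqref{eq:almost} proves \eqref{eq:discrete}.
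\end{proof}

For a positive random variable $T$ with density $p$ and $\E T^2<\infty$, define
\begin{equation}
\mathcal H(T)=\int_0^\infty t\,p(t)\log\frac{\sqrt{2\pi}\,t^{3/2}p(t)}{\E T}\,dt .
\end{equation}
This is well defined in $(-\infty,\infty]$. Indeed $\log^-y\le t+e^{-t}/y$, and so for $0\le v\le p(t)$,
\begin{equation}\label{eq:dom}
t\,v\log^-(t^{3/2}v)\le t^2p(t)+t^{-1/2}e^{-t}.
\end{equation}

\begin{proposition}\label{prop:finite}
Let $T_1,\dots,T_k$ be independent positive random variables with densities and finite second moments. Then $\mathcal H(T_{[k]})\le\sum_s\beta_s\mathcal H(T_s)$.
\end{proposition}

\begin{proof}
Write $p_s$ for the density of $T_s$. Suppose first that the $p_i$ are bounded and have compact support in $(0,\infty)$. Let $J_i=\lceil T_i/\eps\rceil$ and
\[
p_s^\eps(t)=\eps^{-1}\PP(J_s=\lceil t/\eps\rceil).
\]
For small $\eps$ these densities are uniformly bounded and supported in a fixed compact subset of $(0,\infty)$. They converge to $p_s$ in $L^1$. For continuous $p_i$ this is the convergence of Riemann sums, and the general case follows because $p_s^\eps$ is multilinear in the $p_i$, with norm at most $1$ on $L^1$. With $t_\eps=\eps\lceil t/\eps\rceil$, it follows that
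\[
\eps\,\mathcal H^\circ(J_s)-\frac{\eps\log\eps}2\,\E J_s=\int_0^\infty t_\eps\,p_s^\eps\log\frac{\sqrt{2\pi}\,t_\eps^{3/2}p_s^\eps}{\eps\,\E J_s}\,dt\ \longrightarrow\ \mathcal H(T_s).
\]
Multiply \eqref{eq:discrete} by $\eps$. The terms containing $\log\eps$ cancel, since $\sum\beta_s\E J_s=\E J$. Moreover $\eps j^*$ stays bounded and $q^*=O(\eps)$, so $\gamma\to\infty$ for fixed $\delta$. Letting $\eps\to0$ and then $\delta\to0$ proves the claim in this case.

In general, replace $p_i$ by $\min(p_i,M)\mathbf 1_{[1/M,M]}$, normalized to have mass $1$. Before normalization, the convolutions of these functions increase to $p_s$ as $M\to\infty$. The normalizing constants tend to $1$ and the means converge. We apply monotone convergence to the positive part of $tv\log(t^{3/2}v)$, and dominated convergence with \eqref{eq:dom} to the negative part. Each term of the inequality then converges to the corresponding $\mathcal H(T_s)$.
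\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levy}]
For $\theta>0$ let $Z_s=\E e^{-\theta T_s}$, and let $T_i^\theta$ be independent, with densities $e^{-\theta t}p_i/Z_i$. Then $T_s^\theta$ has density $e^{-\theta t}p_s/Z_s$. Its mean $M_s$, its variance $V_s$, and $\log Z_s$ are additive functions of $s$. Put $\sigma=\sqrt{2\theta}$ and recall that
\[
\int e^{-\theta t}L_a\,dt=e^{-a\sigma},\qquad\int te^{-\theta t}L_a\,dt=\frac a\sigma\,e^{-a\sigma}.
\]
For each $\delta>0$ there is a constant $c_\delta$ with $|u-1|\le\delta+c_\delta\eta(u)$ for all $u\ge0$. Hence
\begin{align*}
|Z_i-e^{-a_i\sigma}|&\le\int(1-e^{-\theta t})|p_i-L_{a_i}|\,dt\le\delta a_i\sigma+c_\delta\,\theta K_{a_i}(T_i),\\
\Big|Z_iM_i-\frac{a_i}\sigma e^{-a_i\sigma}\Big|&\le\int te^{-\theta t}|p_i-L_{a_i}|\,dt\le\frac{\delta a_i}\sigma+c_\delta K_{a_i}(T_i).
\end{align*}
Since $\delta$ is arbitrary, additivity gives, for every $s$ and as $\theta\to0$,
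\begin{equation}\label{eq:asym}
\log Z_s=-a_s\sigma+o(\sigma),\qquad\sigma M_s\to a_s .
\end{equation}
Expanding the logarithm in $\eta$, we obtain the following identity in $(-\infty,\infty]$:
\begin{equation}\label{eq:tilt}
\frac1{Z_s}\int e^{-\theta t}\,t\,\eta\Big(\frac{p_s}{L_{a_s}}\Big)L_{a_s}\,dt=\mathcal H(T_s^\theta)+M_s\log\frac{M_s}{a_s}+\Big(\theta V_s-M_s+\frac{a_s}\sigma\Big)+e_s ,
\end{equation}
where
\[
e_s=\theta M_s^2+M_s\log Z_s+\frac{a_s^2}2+\frac{a_s}\sigma\Big(\frac{e^{-a_s\sigma}}{Z_s}-1\Big).
\]
By \eqref{eq:asym}, $e_s\to\frac12a_s^2-a_s^2+\frac12a_s^2=0$.

For each of the other three terms on the right of \eqref{eq:tilt}, the value at $[k]$ is at most the $\beta$-weighted sum of the values at $s$. For the first this is Proposition \ref{prop:finite}, for the second it is the log-sum inequality, and the third is additive. The left side of \eqref{eq:tilt} tends to $K_{a_s}(T_s)$ by monotone convergence. This proves \eqref{eq:levy}. The i.i.d.\ statement follows as in Theorem \ref{thm:mono}, because $K_{\lambda a}(\lambda^2T)=\lambda^2K_a(T)$.
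\end{proof}

\section{Lower bound on the optimal constant}\label{sec:lower}

Both sides of \eqref{eq:main} vanish at the extremizers, so the optimality of the constant requires a separate argument. The same example shows that the usual relative entropy can increase along the limit theorem.

\begin{proposition}\label{prop:sharp}
Let $n\ge1$, $k\ge2$ and $\eps\in(0,1)$. There are $a>0$ and symmetric i.i.d.\ vectors $X_i\in\mathcal C_a$ for which $\Delta_a(X_1)$ and $D(X_1\|C_a)$ are positive and finite, and
\begin{equation}
\Delta_a(\bar X_k)\ge\frac{1-\eps}k\,\Delta_a(X_1),\qquad D(\bar X_k\|C_a)\ge(1-\eps)\,k\,D(X_1\|C_a).
\end{equation}
The corresponding inequalities hold for $K_a$ and $D(\cdot\|L_a)$, with suitable positive $T_i$ and with $T_{[k]}/k^2$ in place of $\bar X_k$.
\end{proposition}

\begin{proof}
As $a\to0$, $C_a/a$ converges to $\nu(x)=c_n|x|^{-n-1}$, locally uniformly away from the origin. Fix a nonzero, smooth, even function $g$ with compact support in $\R^n\setminus\{0\}$, such that $\int g=0$ and $|g|\le\nu/2$. For small $a$, $f=C_a+ag$ is a density. If $X_1$ has density $f$, then
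\[
\frac{\Delta_a(X_1)}a\to I=\int|x|^2\,\Phi\Big(1+\frac g\nu\Big)\nu\,dx>0,\qquad\frac{D(X_1\|C_a)}a\to I'=\int\eta\Big(1+\frac g\nu\Big)\nu\,dx>0 .
\]
Uniformly on $\R^n$ we have $f^{*k}=C_{ka}+ka\,g*C_{(k-1)a}+O(a^2)$. So $f^{*k}/C_{ka}\to1+g/\nu$ away from the origin, and Fatou's lemma gives
\[
\liminf_{a\to0}\frac{\Delta_{ka}(X_{[k]})}{ka}\ge I,\qquad\liminf_{a\to0}\frac{D(X_{[k]}\|C_{ka})}{ka}\ge I' .
\]
Passing to $\bar X_k$ divides $\Delta$ by $k^2$ and leaves $D$ unchanged. For the L\'evy law, use $L_a+ag$ with $g$ supported in $(0,\infty)$, $\nu(t)=(2\pi)^{-1/2}t^{-3/2}$, and the weight $t$ in place of $|x|^2$.
\end{proof}

\section{Concluding Remarks}

At the order $(n-1)/(n+1)$, the generalized Gaussians are the exact extremizers of a renormalized R\'enyi EPI for independent sums. The result concerns heavy tails: $\Delta_a(X)=\infty$ for every log-concave $X$. It therefore complements the inequalities of \cite{MM} and does not contain them.

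Proposition \ref{prop:finite} is itself a sharp inequality of EPI type. The inverse Gaussian density $e^{a\sigma-\sigma^2t/2}L_a(t)$ has $\mathcal H=\frac a\sigma(\log\sigma-\frac12)$, which is additive in $a$. So inverse Gaussian variables with a common $\sigma$ give equality for every fractional partition.

We have not proved Theorem \ref{thm:mono} for $n\ge2$. In those dimensions Theorem \ref{thm:main} shows only that $k\Delta_a(\bar X_k)$ does not increase when $k$ is replaced by a multiple of $k$. The difficulty is that the optimal density \eqref{eq:lift} for a partial sum is in general not the convolution of the optimal densities for its summands. We also leave open whether stable laws of other indices admit a monotone entropy of the kind considered here.

\appendix

\section{Proof of Lemma \ref{lem:moment}}

For $b>0$ there is a constant $c=c(n,b)$ such that
\begin{equation}\label{eq:taylor}
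\int_{\R^n}|x|^2\,\big|C_b(x-y)-C_b(x)+\langle y,\nabla C_b(x)\rangle\big|\,dx\le c\,|y|^2,\qquad y\in\R^n .
\end{equation}
On $\{|x|\ge2|y|\}$ this follows from Taylor's formula, since the Hessian of $C_b$ is $O((1+|x|)^{-n-3})$. On $\{|x|<2|y|\}$ we estimate the three terms separately, and obtain the bound $8|y|^2+2|y|^2\int|x|\,|\nabla C_b|$.

Let $\mathcal M$ be the class of functions $\mu$ with $\int(1+|x|^2)|\mu|<\infty$, $\int\mu=0$ and $\int x\mu=0$. It is closed under convolution. By \eqref{eq:taylor}, $\int|x|^2|\mu*C_b|<\infty$ for every $\mu\in\mathcal M$. Now $\mu_i=f_i-C_{a_i}$ lies in $\mathcal M$. Expanding the convolution of the functions $C_{a_i}+\mu_i$ shows that $\int|x|^2|f-C_a|<\infty$, so $\hat f-\hat C_a$ is twice continuously differentiable. Since $\hat\mu_i(\xi)=O(|\xi|^2)$, the same expansion gives
\[
\hat f(\xi)-\hat C_a(\xi)=\sum_{i=1}^k\hat\mu_i(\xi)+O(|\xi|^3).
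\]
Comparing Laplacians at the origin completes the proof. \qed

\end{document}
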